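\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Data-Driven Safe Controller Synthesis With Validation Tests:\\ A Short Proof by Averaging Over Subsamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we revisit the safety guarantee of Chen, Shang, Huang and Yin for controllers computed from samples of an unknown deterministic system. The guarantee combines the number of support constraints of a scenario program with the number of violations on independent validation data. Its original proof rests on a risk bound obtained from a generalized moment problem and its dual, and on perturbation theory for convex programs. We give a short, self-contained proof of the same guarantee under the same hypotheses: unique solutions, non-degeneracy, Lipschitz constraints, and a lower bound on the probability of balls. The key object is an average, over all subsamples, of random variables with mean at most one. It defines a single exceptional event, outside which safety follows deterministically. The proof also shows that non-degeneracy can be dropped if one counts, in place of the support constraints, any set of samples that reproduces the solution.
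\end{abstract}

\section{Introduction}

Controllers for safety-critical systems must often be certified without an accurate model. Control barrier functions (CBF) reduce safety to inequalities on the state and input spaces \cite{ames}, but one of these inequalities involves the dynamics. The \emph{scenario approach} \cite{cc05} imposes that inequality only at sampled points, and then bounds the probability that the resulting controller is wrongly declared safe \cite{salamati}.

Such bounds improve when they use information observed after the program is solved. The wait-and-judge theory of Campi and Garatti \cite{wait} uses the number of support constraints, and was extended to degenerate and non-convex problems in \cite{nonconvex}. Shang and You \cite{shang} combined this number with the outcome of a validation test. Chen, Shang, Huang and Yin \cite[Theorem~2]{chen} turned the combined bound into a safety guarantee, which is the subject of this paper. Their proof imports two pieces of theory. The first is \cite[Theorem~4]{shang}, which is proved by formulating a generalized moment problem, truncating and dualizing it, and checking a polynomial dual solution. The second is the comparison between chance-constrained, relaxed and robust programs in \cite{esfahani}.

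Recently, more elementary arguments have been found for bounds \emph{without} validation data. Berger \cite{berger} treats the case where the number of samples needed to reproduce the solution is bounded in advance. For the a posteriori bound, the simplest proof we know is that of Paccagnan and Tirlea \cite{pt}. They split the failure event by compression size, use exchangeability to form a triangular array of probabilities, and combine an inequality along its rows with a recursion along its columns. Distributions with atoms need a further argument. Calafiore \cite{calafiore} obtains sharp bounds for LP-type problems, and relates consecutive sample sizes by deleting one random sample.

In this work, we prove the whole of \cite[Theorem~2]{chen}, validation included, under its original hypotheses (Assumptions~\ref{as:sol}--\ref{as:nd} below) and without quoting any result of scenario theory. The proof is built on two observations:
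\begin{itemize}
\item Suppose that a subsample scores, whenever it reproduces the solution, the reciprocal of the probability that its own solution satisfies the omitted constraints. Then its mean score is at most one.
\item Every subsample that contains the support constraints scores. Counting these subsamples gives exactly the sum that appears in the theorem.
\end{itemize}
No moment problem, duality or auxiliary program is needed. In contrast with \cite{pt}, there is also no decomposition by support size, no recursion, and no separate treatment of atoms. Indeed, support constraints do not appear in the probabilistic part of the proof at all.

Several ingredients are borrowed. Counting in two ways after deleting a sample is classical \cite{gw,cc05}, and the closest form we know is \cite[Eq.~(8)]{calafiore}. Our two observations delete many samples at once, and together they play the role of the moment conditions of \cite{wait}. Our averaging weights are, up to scale, the dual multipliers of \cite{wait,shang}. Validation is incorporated by dividing a p-value by an e-value, as in \cite{iwr}. The Lipschitz argument on a ball is that of \cite{kt,esfahani}, and the barrier argument is that of \cite{salamati}. The contribution is the subsample average and the short proof it yields.

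Section~II sets up the problem and Section~III recalls the scenario program. Section~IV contains the theorem and its proof. Section~V illustrates the proof on the example of \cite{chen}, and Section~VI concludes.

\section{Preliminary and Problem Statement}

\subsection{Notations}
We write $[N]=\{1,\dots,N\}$, $|J|$ for the cardinality of a set $J$, and $\|\cdot\|$ for the Euclidean norm. We set $0^0=1$, and negative powers of $0$ equal $+\infty$. The binomial distribution function is
\[
B_M(t;l)=\sum_{j=0}^{l}\binom{M}{j}t^j(1-t)^{M-j}.
\]
It is the probability that at most $l$ of $M$ independent uniform points of $[0,1]$ fall below $t$, so it is nonincreasing in $t$. As usual in scenario theory, the functions of the samples considered below are taken to be measurable.

\subsection{System Model}
The setting is that of \cite{chen}. A system $\mathbf S=(X,U,f)$ has a Borel state set $X\subseteq\mathbb R^n$, an input polytope $U\subseteq\mathbb R^m$, and an unknown transition map $f:X\times U\to X$. A controller $C:X\to U$ gives the closed loop $\mathbf S_C$ with
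\[
x(t+1)=f(x(t),C(x(t))).
\]

Fix a probability distribution $\mathbb P$ on $\Delta=X\times U$. We draw $N\ge1$ design samples $\mathcal D=(\delta_1,\dots,\delta_N)$ and $N_0\ge0$ validation samples $\mathcal D'=(\delta'_1,\dots,\delta'_{N_0})$, all independent with law $\mathbb P$, and observe $f$ at each of them. Their joint law is $\mathbb P^{N+N_0}$, with expectation $\mathbb E$.

\subsection{Problem Statement}
A safety property $\varphi=(X_0,X_u,T)$ consists of disjoint initial and unsafe sets $X_0,X_u\subseteq X$ and a horizon $T$. We write $\mathbf S_C\models\varphi$ if every trajectory starting in $X_0$ avoids $X_u$ at times $0,\dots,T$.

\begin{myprob}\label{prob}
Given $\beta\in(0,1)$, compute from the data a controller $C$ and a test that certifies it with confidence $1-\beta$, that is,
\[
\mathbb P^{N+N_0}\{\text{the test is passed and }\mathbf S_C\not\models\varphi\}\le\beta .
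\]
\end{myprob}

As in the proofs of \cite{chen,shang}, confidence refers to one draw of all the data. It is not conditional on passing the test.

\section{Scenario Approach using Barrier Certificates}

Let $\mathcal B(q,x)$ and $F(p,x)=[F_1(p,x);\dots;F_m(p,x)]$ be polynomials in $x$ of fixed degrees, with coefficient vectors $q$ and $p$. They are the candidate barrier function and controller. Let $\Theta$ be the set of decisions $d=(K,\lambda,\gamma,c,q,p)$ such that
\begin{align}
&\mathcal B(q,\cdot)\le\gamma\ \text{ on }X_0,\qquad \mathcal B(q,\cdot)\ge\lambda\ \text{ on }X_u,\label{eq:level}\\
&c\ge0,\qquad \lambda-\gamma\ge cT,\label{eq:gap}\\
&F(p,x)\in U\ \text{ for all }x\in X.\label{eq:input}
\end{align}
Further restrictions that do not depend on the data, such as norm bounds on $q$ and $p$, may be included in $\Theta$. The only constraint involving $f$ is $g(\delta,d)\le0$, where, for $\delta=(x,u)$,
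\begin{align}
g(\delta,d)={}&\mathcal B(q,f(x,u))-\mathcal B(q,x)\nonumber\\
&+\sum_{\imath=1}^m\big(u_\imath-F_\imath(p,x)\big)-c-K.\label{eq:g}
\end{align}
This function is called $g_3$ in \cite{chen}. The robust program minimizes $K$ over $\Theta$ subject to $g(\delta,d)\le0$ for all $\delta\in\Delta$. For $J\subseteq[N]$, the scenario program on the subsample $J$ is
\[
\text{SCP}_J:\quad\min_{d\in\Theta}K\quad\text{s.t.}\quad g(\delta_j,d)\le0,\ \ j\in J.
\]

\begin{assumption}[Unique Solutions]\label{as:sol}
For every nonempty $J$, $\text{SCP}_J$ has a unique optimal solution $d_J$, possibly after ties are broken by a total order on $\Theta$ fixed in advance.
\end{assumption}

The program actually solved is $\text{SCP}_{[N]}$. We denote its solution by
\[
d^*=d_{[N]}=(K_N^*,\lambda^*,\gamma^*,c^*,q^*,p^*),
\]
and the returned controller by $C(x)=F(p^*,x)$. If $\text{SCP}_\emptyset$ has no solution in the above sense, the statement $d_\emptyset=d^*$ is understood to be false.

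\begin{assumption}[Regularity]\label{as:reg}
For a fixed $L>0$, the function $g(\cdot,d^*)$ is $L$-Lipschitz on $\Delta$. Moreover, for all $\delta_0\in\Delta$ and $\epsilon\in(0,1)$,
\[
\mathbb P\{\delta:\|\delta-\delta_0\|<\mathcal U^{-1}(\epsilon)\}\ge\epsilon .
\]
\end{assumption}

Here $\mathcal U$ is the function that \cite{chen} takes from \cite[Proposition~3.8]{esfahani}: an increasing lower bound $\mathcal U(r)$ on the probability of open balls of radius $r$ centered in $\Delta$. We put $\mathcal U^{-1}(\epsilon)=+\infty$ if $\epsilon$ is outside its range.

\section{Main Results using Posterior Information}

The test uses two integers, one read from each data set.

\begin{mydef}[Support Constraint]
A sampled constraint of $\text{SCP}_{[N]}$ is a \emph{support constraint} if deleting it lowers the optimal value. We denote by $S\subseteq[N]$ the set of their indices, and put $N^*=|S|$.
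\end{mydef}

\begin{mydef}[Violation Frequency]
The \emph{violation frequency} $R_{N_0}$ is the number of $j\in[N_0]$ with $g(\delta'_j,d^*)>0$.
\end{mydef}

\begin{assumption}[Non-degeneracy]\label{as:nd}
With probability one, $d_S=d^*$.
\end{assumption}

\begin{mythm}[Theorem 2 of \cite{chen}]\label{thm}
Let Assumptions~\ref{as:sol}--\ref{as:nd} hold and let $\beta\in(0,1)$. Let $\kappa^*$ be the solution in $(0,1)$ of
\begin{equation}\label{eq:root}
\frac{\beta}{N+1}\sum_{i=N^*}^{N}\frac{\binom{i}{N^*}}{\binom{N}{N^*}}\,\kappa^{i-N}
=B_{N_0}(1-\kappa;R_{N_0}).
\end{equation}
Then the test
\begin{equation}\label{eq:test}
K_N^*+L\,\mathcal U^{-1}(1-\kappa^*)\le0
\end{equation}
certifies $\mathbf S_C\models\varphi$ with confidence $1-\beta$:
\[
\mathbb P^{N+N_0}\{\eqref{eq:test}\text{ holds and }\mathbf S_C\not\models\varphi\}\le\beta .
\]
\end{mythm}

We first check that $\kappa^*$ is well defined. The left side of \eqref{eq:root} is positive, nonincreasing in $\kappa$, and at most $\beta$ at $\kappa=1$. The right side is nondecreasing and equals $1$ at $\kappa=1$. If $N^*<N$, the left side is strictly decreasing and tends to $+\infty$ as $\kappa\downarrow0$. If $R_{N_0}<N_0$, the right side is strictly increasing and tends to $0$ as $\kappa\downarrow0$. In either case there is exactly one root. In the remaining case, $N^*=N$ and $R_{N_0}=N_0$, there is no root and the test is not passed.

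\begin{proof}
Let $\rho(d)=\mathbb P\{\delta:g(\delta,d)\le0\}$ and $\rho^*=\rho(d^*)$.

\emph{Step 1: an exceptional event.}
For $J\subseteq[N]$, define
\[
Z_J=\begin{cases}\rho(d_J)^{|J|-N}&\text{if }d_J=d^*,\\ 0&\text{otherwise.}\end{cases}
\]
Condition on the samples indexed by $J$, which fixes $d_J$. The equality $d_J=d^*$ requires $d_J$ to satisfy the other $N-|J|$ constraints, and by independence it satisfies them with probability $\theta=\rho(d_J)^{N-|J|}$. Thus $Z_J$ equals $1/\theta$ with conditional probability at most $\theta$, and is zero otherwise. Hence $\mathbb E Z_J\le1$. (When $\theta=0$, we have $Z_J=0$ almost surely.) The average
\begin{equation}\label{eq:W}
W=\frac1{N+1}\sum_{i=0}^N\binom Ni^{-1}\sum_{|J|=i}Z_J
\end{equation}
therefore satisfies $\mathbb EW\le1$. Define the event
\[
E=\{B_{N_0}(1-\rho^*;R_{N_0})\le\beta W\}.
\]
Given $\mathcal D$, both $W$ and $\rho^*$ are fixed, and $R_{N_0}$ has distribution function $H(l)=B_{N_0}(1-\rho^*;l)$. For $t\ge0$, the event $\{H(R_{N_0})\le t\}$ is either empty or of the form $\{R_{N_0}\le l\}$ with $H(l)\le t$, so its conditional probability is at most $t$. Taking $t=\beta W$ gives
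\[
\mathbb P^{N+N_0}(E)\le\beta\,\mathbb EW\le\beta .
\]

Now fix data outside $E$ for which $d_S=d^*$ and \eqref{eq:test} holds. By Assumption~\ref{as:nd}, it suffices to show that $\mathbf S_C\models\varphi$.

\emph{Step 2: $\rho^*>\kappa^*$.}
If $S\subseteq J\subseteq[N]$, then $d_J=d^*$, because $d^*$ is feasible for $\text{SCP}_J$ and is the best point of the larger feasible set of $\text{SCP}_S$. Among the sets $J$ of size $i\ge N^*$, the fraction containing $S$ is
\[
\binom{N-N^*}{i-N^*}\Big/\binom Ni=\binom{i}{N^*}\Big/\binom{N}{N^*}.
\]
Suppose that $\rho^*\le\kappa^*$. Each such $J$ then has $Z_J=(\rho^*)^{i-N}\ge(\kappa^*)^{i-N}$. By \eqref{eq:W}, \eqref{eq:root} and the monotonicity of $B_{N_0}$,
\begin{align*}
\beta W&\ge\frac{\beta}{N+1}\sum_{i=N^*}^N\frac{\binom{i}{N^*}}{\binom N{N^*}}(\kappa^*)^{i-N}\\
&=B_{N_0}(1-\kappa^*;R_{N_0})\ge B_{N_0}(1-\rho^*;R_{N_0}).
\end{align*}
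This puts the data in $E$, a contradiction.

\emph{Step 3: safety.}
Let $r=\mathcal U^{-1}(1-\kappa^*)$. If $g(\delta_0,d^*)\ge Lr$ for some $\delta_0\in\Delta$, then $g(\delta,d^*)>0$ for every $\delta\in\Delta$ with $\|\delta-\delta_0\|<r$. By Assumption~\ref{as:reg}, this gives $1-\rho^*\ge1-\kappa^*$, contrary to Step~2. Together with \eqref{eq:test}, we obtain
\begin{equation}\label{eq:uniform}
g(\delta,d^*)<Lr\le-K_N^*\quad\text{for all }\delta\in\Delta .
\end{equation}
By \eqref{eq:input} we may take $\delta=(x,C(x))$ for any $x\in X$. The sum in \eqref{eq:g} then vanishes, and \eqref{eq:uniform} yields
\[
\mathcal B(q^*,f(x,C(x)))<\mathcal B(q^*,x)+c^*.
\]
For $x(0)\in X_0$ and $1\le t\le T$, it follows from \eqref{eq:level} and \eqref{eq:gap} that
\[
\mathcal B(q^*,x(t))<\gamma^*+c^*t\le\lambda^*,
\]
so $x(t)\notin X_u$. Finally, $x(0)\notin X_u$ since $X_0\cap X_u=\emptyset$.
\end{proof}

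\begin{remark}
The proof in \cite{chen} ends by showing that the robust program has a nonpositive optimal value. This also follows from \eqref{eq:uniform}, since $d^*$ becomes robustly feasible when $K_N^*$ is replaced by $K_N^*+Lr$. The optimal value alone, however, does not identify a safe controller, so Step~3 works with the returned one throughout. The strict inequality in \eqref{eq:uniform} covers the case where equality holds in \eqref{eq:level}, \eqref{eq:gap} and \eqref{eq:test}.
\end{remark}

\begin{remark}\label{rem:deg}
The event $E$ does not involve $S$, and Step~2 uses only the equality $d_S=d^*$. Hence, under Assumptions~\ref{as:sol} and~\ref{as:reg} alone, Theorem~\ref{thm} holds with $N^*$ replaced by the size of any set $I$ with $d_I=d^*$, chosen in any way from the data. Convexity is not used either. For the risk bound without validation, this generality is known from \cite{nonconvex}.

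If $\Theta$ is convex and $d^*$ is the unique optimum without tie-breaking, one may take for $I$ the set of active sampled constraints. Indeed, suppose that $d\ne d^*$ is feasible for $\text{SCP}_I$ with cost at most $K_N^*$. Since $g$ is affine in $d$, a small step from $d^*$ toward $d$ stays feasible for $\text{SCP}_{[N]}$ and does not raise the cost, contradicting uniqueness. Thus counting active constraints, as proposed in \cite[Remark~2]{chen}, does not require Assumption~\ref{as:nd} in this case.
\end{remark}

\begin{remark}
Steps~1 and~2 are unchanged if the weights $1/(N+1)$ in \eqref{eq:root} and \eqref{eq:W} are replaced by fixed $a_0,\dots,a_N\ge0$ with sum one. They show that, with probability at least $1-\beta$, we have $\rho^*>\kappa^*$ whenever a root $\kappa^*\in(0,1)$ exists. This gives the risk bound of \cite[Theorem~4]{shang} for all its admissible weights. For $N_0=0$, the bound on the probability of $E$ is Markov's inequality, and uniform weights give the wait-and-judge bound of \cite[Theorem~2]{wait}.
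\end{remark}

\section{Case Study of Room Temperature Control}

We use the numbers reported in \cite[Section~V]{chen} to show what each data set contributes to the proof. No new experiment is involved, and values are rounded. There, $\beta=0.05$, $N=140000$ and $N_0=70000$. One constraint is active, no validation sample is violated, and $\kappa^*\approx0.9999723$.

Suppose that $\rho^*\le\kappa^*$. The validation data give
\[
B_{N_0}(1-\rho^*;0)\le(\kappa^*)^{N_0}\approx0.144,
\]
a bound too large to establish $95\%$ confidence on its own. With $N^*=1$, the count in Step~2 gives
\[
W\ge\frac1{N(N+1)}\sum_{i=1}^N i\,(\kappa^*)^{i-N}\approx2.89 .
\]
Equation~\eqref{eq:root} says precisely that the quotient of these two bounds is $\beta$, so the data would lie in $E$. Outside $E$, we therefore have $\rho^*>\kappa^*$. With the reported $\mathcal U(r)=\pi r^2/16$, $L=11.63$ and $K_N^*=-0.149$, Step~3 uses $r\approx0.0119$ and $K_N^*+Lr\approx-0.011$, in agreement with \cite{chen}.

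\section{Conclusion}

We gave a self-contained proof of the a posteriori safety guarantee of \cite{chen}, with its hypotheses, test and confidence level unchanged. The probabilistic content is that the subsample average \eqref{eq:W} has mean at most one, followed by conditioning on the design data. The rest consists of counting the subsamples that contain the support constraints, a Lipschitz estimate on one ball, and the barrier inequality along a trajectory.

\begin{thebibliography}{99}

\bibitem{ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{cc05}
G.~Calafiore and M.~C. Campi, ``Uncertain convex programs: randomized solutions and confidence levels,'' \emph{Math. Program.}, vol.~102, pp.~25--46, 2005.

\bibitem{salamati}
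A.~Salamati, A.~Lavaei, S.~Soudjani, and M.~Zamani, ``Data-driven verification and synthesis of stochastic systems via barrier certificates,'' arXiv:2111.10330, 2021.

\bibitem{wait}
M.~C. Campi and S.~Garatti, ``Wait-and-judge scenario optimization,'' \emph{Math. Program.}, vol.~167, pp.~155--189, 2018.

\bibitem{nonconvex}
S.~Garatti and M.~C. Campi, ``Non-convex scenario optimization,'' \emph{Math. Program.}, 2024, doi:10.1007/s10107-024-02074-3.

\bibitem{shang}
C.~Shang and F.~You, ``A posteriori probabilistic bounds of convex scenario programs with validation tests,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~9, 2021. arXiv:1903.11734.

\bibitem{chen}
Y.~Chen, C.~Shang, X.~Huang, and X.~Yin, ``Data-driven safe controller synthesis for deterministic systems: A posteriori method with validation tests,'' arXiv:2304.00729, 2023.

\bibitem{esfahani}
P.~Mohajerin Esfahani, T.~Sutter, and J.~Lygeros, ``Performance bounds for the scenario approach and an extension to a class of non-convex programs,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~1, pp.~46--58, 2015.

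\bibitem{berger}
G.~O. Berger, ``Improved compression bounds for scenario decision making,'' arXiv:2501.08884, 2025.

\bibitem{pt}
D.~Paccagnan and M.~Tirlea, ``Preferent compression bounds are tight,'' arXiv:2609.36030, 2026.

\bibitem{calafiore}
G.~C. Calafiore, ``Foundations and limits of risk guarantees for scenario decisions,'' arXiv:2612.34351, 2026.

\bibitem{gw}
B.~G\"artner and E.~Welzl, ``A simple sampling lemma: analysis and applications in geometric optimization,'' \emph{Discrete Comput. Geom.}, vol.~25, pp.~569--590, 2001.

\bibitem{iwr}
N.~Ignatiadis, R.~Wang, and A.~Ramdas, ``E-values as unnormalized weights in multiple testing,'' arXiv:2204.12447, 2022.

\bibitem{kt}
T.~Kanamori and A.~Takeda, ``Worst-case violation of sampled convex programs for optimization with uncertainty,'' \emph{J. Optim. Theory Appl.}, vol.~152, pp.~171--197, 2012.

\end{thebibliography}
\end{document}
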